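# Joint M-estimation of Location and Scatter is PPAD-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust analysis of multivariate data often starts by estimating a center and a scatter matrix simultaneously. The classical tools are the monotone M-estimators of Maronna and Huber, and their limiting case, the affine equivariant median of Tyler and of Hettmansperger and Randles. Each of the two estimating equations is a convex or geodesically convex problem when the other parameter is fixed. Yet no efficient algorithm is known for the pair. We show that none exists, unless Nash equilibria can be computed in polynomial time. Solving the joint equations is PPAD-complete for Huber's Proposal 2, for its analogues with other standard monotone scores, and for the affine equivariant median. Hardness holds at inverse polynomial accuracy and, under randomized reductions, for independent samples from a Gaussian mixture. We also give a planar sample on which alternating between Tyler's estimator and the spatial median never converges.

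## 1 Introduction

Whitening, outlier detection and discriminant analysis all require a center and a scatter matrix. For heavy-tailed data, Maronna [15] and Huber [13] proposed to find an affine change of coordinates in which the *clipped* observations are centered and isotropic. Keeping only the directions of the observations gives the equations of Tyler [20]. Their solution is the affine equivariant median of Hettmansperger and Randles [12], or HR estimator, which remains in use in high-dimensional testing and classification [21].

Each half of the HR problem is well understood. For a fixed scatter matrix the center is a spatial median, computable in nearly linear time [3]. For a fixed center the scatter matrix is Tyler's estimator, computable in polynomial time [9, 11].

For the joint problem, one usually alternates between the two equations. This works well in practice, but no general convergence proof has been found; see [12] and the review [19]. To our knowledge, no other algorithm has a polynomial guarantee. Whether these estimators can be computed efficiently has thus remained open since their introduction.

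**Contributions** We determine the complexity of the joint problem.

- We show in Section 2 that it is PPAD-complete, both for the HR estimator and for a family of M-estimators that contains Huber's Proposal 2. The hard samples have polynomial size and the required accuracy is inverse polynomial.
- We present in Section 3 the reduction behind this result. It stores a game in the multiplicities of a fixed set of points. *Every* approximate solution of the estimating equations then reveals an equilibrium on the diagonal of its inverse scatter matrix.
- We show in Section 4, with no complexity assumption, that exact alternation can fail to converge in dimension two.

**Related work** Existence of joint M-estimates was studied in [13, 15]. Kent and Tyler [14] treated the multivariate $t$ likelihood by reducing it to a scatter-only problem; see also the survey [6]. The closest algorithmic results concern Tyler's estimator with a known center, also called the Forster transform [5, 9, 11]. Earlier hardness results concern high-breakdown estimators defined by combinatorial optimization [1], or the recovery of a subspace from many outliers [11]. Our problem is of a different kind: it has no objective to optimize, and any root of the equations is accepted. A more detailed comparison is given in Section 3.

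We use the hardness theorem of Chen, Deng and Teng [2], the standard symmetrization of games [17], and the complementarity formulation of equilibria [4]. The existence argument applies Brouwer's theorem, as in [13], after adding a ridge term, as is done for regularized scatter estimators [18].

**Notations:** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_k$ for the canonical basis vectors. The spatial sign is $\operatorname{sgn}(y)=y/|y|$, with $\operatorname{sgn}(0)=0$. A sample is identified with its empirical distribution, counting multiplicities. PPAD [16] is the class of search problems for which approximate Brouwer fixed points and two-player Nash equilibria are complete.

## 2 Problem Formulation

**Joint M-estimators** Let $X$ be a random vector in $\mathbb R^d$ and let $\psi(y)=y/\rho(|y|)$ be a score function. We look for $\mu\in\mathbb R^d$ and an invertible matrix $B$ such that
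$$
\mathbb E Z=0,\qquad \mathbb E ZZ^\top=\kappa I,\qquad\text{where } Z=\psi\big(B(X-\mu)\big). \tag{1}
$$
The estimated center is $\mu$ and the estimated scatter matrix is $V=(B^\top B)^{-1}$. The *HR equations* are (1) with $\psi=\operatorname{sgn}$ and $\kappa=1/d$. For the other scores we make two assumptions.

**H1.** *The function $\rho$ is nondecreasing and $1$-Lipschitz on $[0,\infty)$, with $\rho(0)=1$ and $\rho(r)\ge r$. It can be evaluated to $b$ bits in polynomial time.*

Huber's Proposal 2 is $\rho(r)=\max(1,r)$, the cut-off being absorbed in the scale of $B$. Other examples are the pseudo-Huber score ($\rho=\sqrt{1+r^2}$), the Fair score ($\rho=1+r$) and the logistic score ($\rho=r\coth r$). H1 implies that $|\psi(y)|\le1$ is nondecreasing in $|y|$, and that
$$
|\psi(y)-\operatorname{sgn}(y)|\le \frac1{|y|},\qquad |\psi(y')-\psi(y)|\le\frac{2|y'-y|}{\rho(|y|)}. \tag{2}
$$

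**H2.** *The tuning constant $\kappa=\kappa_d\in(0,1/d]$ is rational, has a denominator bounded by a polynomial in $d$, and is computable in time polynomial in $d$.*

Taking traces in (1) shows that $\kappa\le 1/d$ is necessary.

**Computational Problem** We call $(\mu,B)$ an *$\varepsilon$-solution* if
$$
|\mathbb EZ|\le\varepsilon,\qquad \|\mathbb EZZ^\top-\kappa I\|\le\varepsilon .
$$
The input is a rational sample and a rational $\varepsilon$, and the task is to output an $\varepsilon$-solution. The input is promised to satisfy the following condition.

**H3.** *We have $0<\varepsilon\le\kappa/2$, and no affine hyperplane contains more than a fraction $\varepsilon/3$ of the sample.*

For $n$ points in general position, the second part holds once $n\ge 3d/\varepsilon$. The first part excludes the trivial answers obtained by letting $B\to0$.

**Complexity Guarantees** The first result bounds the complexity from above.

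**Theorem 1.** *Assume H1–H3. Then an $\varepsilon$-solution of (1) exists, and finding one is in PPAD. The same holds for the HR equations under H3. If $d\kappa<1-\varepsilon/3$, then (1) has an exact solution.*

The main result is the matching lower bound.

**Theorem 2.** *Fix $\rho$ and $(\kappa_d)$ satisfying H1–H2, or consider the HR equations. There is a constant $C_0$ such that finding an $\varepsilon$-solution is PPAD-hard on inputs that satisfy H3, $n\le d^{C_0}$ and $\varepsilon\ge d^{-C_0}$. For the HR equations, and whenever $\kappa_d<1/d$, the hard samples have an exact solution.*

The proofs are in Appendix A. The difficulty does not come from ties or from a delicate placement of individual observations.

**Corollary 1.** *In the setting of Theorem 2 there is a constant $C_1$ with the following property. Consider mixtures of $O(d^2)$ spherical Gaussians with means of norm at most $2$ and common variance at least $d^{-C_1}$. Suppose that a polynomial-time algorithm, given $n\ge d^{C_1}$ independent draws from any such mixture, finds a $d^{-C_1}$-solution for the sample with probability at least $3/4$. Then every problem in PPAD has a randomized polynomial-time algorithm.*

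## 3 A Reduction from Games to Joint M-estimation

Let $M\in[1,2]^{N\times N}$, $N\ge2$, be the cost matrix of a symmetric game. The matrix itself need not be symmetric. A probability vector $\pi$ is an *$\eta$-equilibrium* if $\pi^\top M\pi\le\min_k(M\pi)_k+\eta$.

**Proposed Construction** Set $d=N+1$ and number the coordinates $0,\dots,N$. Let $L$ be an integer with $1/L\le\kappa\le1/d$. For an absolute integer constant $c\ge10$, put
$$
h=L^{-c},\qquad \theta=h^6,\qquad \tau=h^{10},\qquad \xi=h^{34},\qquad p=1-(N+\tfrac12)\kappa .
$$
Note that $p\ge\kappa/2$. For distinct $k,l\ge1$ define
$$
\begin{aligned}
&m_k=\kappa-\theta^2/p, &&\theta_k=\theta-h\tau M_{kk}, &&K_{kl}=-M_{kl},\quad K_{k0}=h,\\
&m_0=\kappa/2+N\theta^2/p, &&\theta_0=0, &&K_{0l}=0 .
\end{aligned}
$$
Let $X_0$ have the following atoms.

- The two *inner atoms* $\pm\xi e_0$ have mass $p/2$ each.
- For distinct $k,l\in\{0,\dots,N\}$ and $s,t\in\{\pm1\}$, the *outer atom* $se_l+t\tau e_k$ has mass
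$$
\frac{m_l+s\theta_l}{4N}+\frac{t\,hK_{kl}}4 . \tag{3}
$$

The outer atoms with a given $l$ form *cluster $l$*, of mass $m_l$. The masses sum to one and are positive when $c$ is large. Finally, let $P_M$ be the law of $X=X_0+W$. Here $W$ is any noise that is independent of $X_0$, has the same law as $-W$, and satisfies $|W|\le\xi^2$. The construction does not depend on $\rho$.

**Theorem 3.** *There is an absolute constant $c$ such that the following holds under H1. Let $(\mu,B)$ be an $h^{18}$-solution of (1) for $P_M$, or, when $\kappa=1/d$, an $(h^{18}/2)$-solution of the HR equations. Then the probability vector with entries $\pi_k\propto 1/|Be_k|$, $1\le k\le N$, is a $\sqrt h$-equilibrium of $M$.*

The proof is in Appendix B. Since $|Be_k|^2=(V^{-1})_{kk}$, it is already hard to approximate the diagonal of $V^{-1}$ to inverse polynomial relative error.

**Idea of the Reduction** We describe the mechanism informally. The clusters force the columns of $B$ to be almost orthogonal, but leave the relative scales $\sigma_k=|Be_0|/(h|Be_k|)$ almost free. Because of the uneven masses in (3), the outer atoms contribute about
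$$
\theta-h\tau\,\frac{(M\sigma)_k-1}{\sigma_k}
$$
to the $k$-th location equation. The center moves until the inner atoms cancel this term. The inner atoms then contribute its square, divided by $p$, to the $k$-th scatter equation. The deficit in $m_k$ removes the leading part $\theta^2/p$. What remains must be balanced by the spread of cluster $0$, which contributes a multiple of $1/\sigma_k^2$. Hence $\sigma_k((M\sigma)_k-1)$ is small and essentially nonnegative. These are the complementarity conditions of the game.

**Detailed Comparison to Prior Algorithms** With $B$ fixed, the first equation in (1) minimizes a convex function. With $\mu$ fixed, the second minimizes a geodesically convex function [6]. The algorithms of [3, 5, 9, 11] solve these subproblems for the spatial sign. For the $t$ likelihood [14], both equations come from one objective, because they give each observation the same weight. In (1) the weights are $1/\rho$ and $1/\rho^2$. Theorem 3 shows that the resulting coupling can realize an arbitrary non-symmetric matrix $M$. Consequently, no polynomial-time way of combining solvers for the two subproblems solves the joint problem, unless all of PPAD is solvable in polynomial time.

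**Diagonal Scatter** In high dimension one often takes $B$ diagonal and imposes only the diagonal of the second equation [8]. Theorem 3 also holds for this variant, as explained at the end of Appendix C. Finding an $\varepsilon$-solution of it is therefore PPAD-hard as well.

## 4 A Planar Example

**Setup** *Exact alternation* computes Tyler's estimator at the current center, moves the center to the spatial median in the resulting metric, and repeats. Take a small rational $\delta>0$, a large integer $R$, and the following sample.

| Points | Mass of each point |
|---|---|
| $(\pm1,0)$ | $\delta/2$ |
| $(\pm R,-8\delta R)$ | $1/16$ |
| $(\pm R,0)$ | $(3/8-\delta+\delta^3)/2$ |
| $(0,\pm R)$ | $1/4-\delta^3/2\pm5\delta^2/8$ |

**Proposition 1.** *For $\delta$ small enough and then $R$ large enough, the HR equations for this sample have an exact solution. Exact alternation started at the coordinatewise median is well defined and does not converge.*

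Appendix D shows that the height of the center follows a small perturbation of the tent map $t\mapsto\frac54|t|-1$.

**Conclusion** Estimating location and scatter together turns two tractable problems into a PPAD-complete one. The result is a worst-case statement: the hard distributions are not centrally symmetric, and fast convergence under an elliptical model is not excluded. We have not optimized the exponents. Unrelated scores in the two equations, and accuracy equal to a constant multiple of $\kappa$, are left for future work.

## References

[1] T. Bernholt. Robust estimators are hard to compute. Technical report, Universität Dortmund, 2006.

[2] X. Chen, X. Deng and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. *J. ACM*, 56, 2009.

[3] M. Cohen, Y. T. Lee, G. Miller, J. Pachocki and A. Sidford. Geometric median in nearly linear time. *STOC*, 2016.

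[4] R. Cottle, J.-S. Pang and R. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[5] I. Diakonikolas, C. Tzamos and D. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

[6] L. Dümbgen, M. Pauly and T. Schweizer. M-functionals of multivariate scatter. *Statistics Surveys*, 9, 2015.

[7] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 39, 2010.

[8] L. Feng, C. Zou and Z. Wang. Multivariate-sign-based high-dimensional tests for the two-sample location problem. *JASA*, 111, 2016.

[9] C. Franks and A. Moitra. Rigorous guarantees for Tyler's M-estimator via quantum expansion. *COLT*, 2020.

[10] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

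[11] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

[12] T. Hettmansperger and R. Randles. A practical affine equivariant multivariate median. *Biometrika*, 89, 2002.

[13] P. Huber. *Robust Statistics*. Wiley, 1981.

[14] J. Kent and D. Tyler. Redescending M-estimates of multivariate location and scatter. *Ann. Statist.*, 19, 1991.

[15] R. Maronna. Robust M-estimators of multivariate location and scatter. *Ann. Statist.*, 4, 1976.

[16] C. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *J. Comput. System Sci.*, 48, 1994.

[17] C. Papadimitriou. The complexity of finding Nash equilibria. In *Algorithmic Game Theory*. Cambridge University Press, 2007.

[18] Y. Sun, P. Babu and D. Palomar. Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. *IEEE Trans. Signal Process.*, 62, 2014.

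[19] S. Taskinen, G. Frahm, K. Nordhausen and H. Oja. A review of Tyler's shape matrix and its extensions. In *Robust and Multivariate Statistical Methods*. Springer, 2023.

[20] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.*, 15, 1987.

[21] G. Yan, L. Feng and X. Zhang. High-dimensional Hettmansperger–Randles estimator and its applications. arXiv:2505.01669, 2025.

## A Complexity guarantees

### A.1 Proof of Theorem 1

Rescale the sample into the unit ball and let $b$ be the input length. By Cramer's rule there is $\omega=2^{-\operatorname{poly}(b)}$ such that no slab of half-width $\omega$ contains $d+1$ affinely independent sample points. By H3, every such slab has mass at most $\varepsilon/3$.

For $0<\alpha\le\kappa/4$, let $\mathcal K$ be the set of pairs $(\mu,V)$ with $|\mu|\le1$ and $\alpha I\preceq V\preceq(4/\kappa+1)I$. Put $B=V^{-1/2}$, $Y=B(X-\mu)$ and $w=1/\rho(|Y|)\in(0,1]$. The continuous map
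$$
\Phi(\mu,V)=\Big(\mu+\mathbb E[w(X-\mu)],\ \ \kappa^{-1}\mathbb E[w^2(X-\mu)(X-\mu)^\top]+\alpha I\Big)
$$
sends $\mathcal K$ to itself, so it has a fixed point. At any point that $\Phi$ moves by at most $\alpha^2$,
$$
|\mathbb EZ|\le\alpha,\qquad \|\mathbb EZZ^\top-\kappa I+D\|\le\alpha,\qquad\text{where } D=\kappa\alpha V^{-1}\succ0. \tag{4}
$$
At a fixed point both left-hand sides vanish.

**Condition number.** The extreme eigenvalues of $V$ satisfy
$$
\lambda_{\max}\le16\lambda_{\min}/(\kappa\omega^2). \tag{5}
$$
This is clear if $\lambda_{\max}\le4\alpha$. Otherwise let $e$ be a top unit eigenvector. By (4), $\mathbb E\langle e,Z\rangle^2\ge\kappa/2$. Hence $\langle e,Z\rangle^2\ge\kappa/4$ with probability at least $\kappa/4>\varepsilon/3$. At these points $|Y|^2\le4\langle e,Y\rangle^2/\kappa\le16/(\kappa\lambda_{\max})$. One of them lies outside the slab of half-width $\omega$ centered at $\mu$ and orthogonal to a bottom eigenvector. There $|Y|^2\ge\omega^2/\lambda_{\min}$, which proves (5).

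**Approximate solutions.** By (2), $1-|Z|^2\le2/|Y|$. Also $|X-\mu|>\omega$ outside a set of mass at most $\varepsilon/3$. Taking traces in (4) gives
$$
0<\operatorname{tr}D\le d\kappa-1+\varepsilon/3+2\sqrt{\lambda_{\max}}/\omega+d\alpha. \tag{6}
$$
If $\lambda_{\min}\ge\sqrt\alpha$, then $\operatorname{tr}D\le\sqrt\alpha$. Otherwise we combine (5) and (6). In both cases $\operatorname{tr}D\le0.4\varepsilon$ for all $\alpha$ below a threshold $2^{-\operatorname{poly}(b)}$. Lowering the threshold if necessary, $(\mu,B)$ is a $0.45\varepsilon$-solution, also after rounding to polynomially many bits.

For the HR equations, apply this with Huber's score and $\kappa=1/d$. The same bounds give $\mathbb E(1-|Z|^2)\le0.45\varepsilon$. Replacing $Z$ by $\operatorname{sgn}(Y)$ changes each moment by at most this amount.

**Membership.** Compose $\Phi$ with the Euclidean projection onto $\mathcal K$, which shrinks $\mu$ and clips the eigenvalues of $V$. This gives a $2^{\operatorname{poly}(b)}$-Lipschitz self-map of a box, which can be evaluated to any number of bits in polynomial time. Finding a point that such a map moves by at most $2^{-\operatorname{poly}(b)}$ is in PPAD [7, 16]. Its projection onto $\mathcal K$ satisfies (4).

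**Exact solutions.** Take fixed points with $\alpha\to0$. If $d\kappa<1-\varepsilon/3$, then (5) and (6) keep $\lambda_{\min}$ away from zero. Any limit point solves (1). ∎

### A.2 Proof of Theorem 2

By [2], it is PPAD-hard to find mixed strategies with regret at most $1/m$ for both players in an $m\times m$ game with payoffs in $[0,1]$. Round the payoffs to multiples of $1/(8m)$, which changes regrets by at most $1/(4m)$. Then apply $x\mapsto(1+x)/2$ to obtain matrices $A_1,A_2$ with entries in $[1/2,1]$. Put $N=2m$ and
$$
A=\begin{pmatrix}0&A_1\\A_2^\top&0\end{pmatrix},\qquad M=2\cdot\mathbf 1\mathbf 1^\top-A .
$$
Let $\pi=(s\pi',(1-s)\pi'')$ be an $\eta$-equilibrium of $M$, where $\eta\le1/8$ and $\pi',\pi''$ are probability vectors. Since $\max_k(A\pi)_k\ge1/4$ and $\pi^\top A\pi\le2s(1-s)$, we have $s(1-s)\ge1/16$. Moreover, $\sum_k\pi_k(\max_j(A\pi)_j-(A\pi)_k)$ is at most $\eta$. It is also at least $s(1-s)$ times the regret of either player at $(\pi',\pi'')$ in $(A_1,A_2)$. So the regrets in the original game are at most $32\eta+1/(4m)$, which is below $1/m$ for $\eta=\sqrt h$.

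Let $L$ be the denominator of $\kappa$, and set $\varepsilon=h^{18}/2$ and $n_0=3d/\varepsilon$. Take $W$ uniform on the points
$$
\pm\xi^2d^{-1}(t,t^2,\dots,t^d),\qquad t\in\{1/n_0,2/n_0,\dots,1\}.
$$
A nonzero polynomial of degree at most $d$ has at most $d$ roots. Hence every hyperplane has mass at most $d/n_0$, and H3 holds. All masses have a common denominator polynomial in $d$. So $P_M$ is a sample of polynomial size and can be written down in polynomial time. Theorem 3 now gives hardness.

If $\kappa<1/d$, then $1-d\kappa\ge1/L>\varepsilon/3$, and Theorem 1 gives an exact solution.

For the HR equations, take the fixed points of A.1 with Huber's score, $\kappa=1/d$ and $\alpha\to0$. They are $\varepsilon$-solutions. If $\|B\|$ were unbounded, the last claim of Lemma 4 below would give $|Z|=1$ everywhere for some $\alpha$. This contradicts $1-\mathbb E|Z|^2=\operatorname{tr}D>0$. So a limit point solves (1). It has $\mathbb E|Z|^2=1$, hence $Z=\operatorname{sgn}(Y)$, and it solves the HR equations. ∎

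### A.3 Proof of Corollary 1

Keep $M$ and $\varepsilon$ from A.2, and add to $X_0$ spherical Gaussian noise of standard deviation $\xi^2\varepsilon/d$. By Markov's inequality, the noise has norm above $\xi^2$ with probability at most $\varepsilon^2$. The mixture is therefore within total variation $\varepsilon^2$ of a law $P_M$.

As functions of $|y|$, both $|\psi|$ and $|\psi|^2$ are distribution functions. So the entries of $Z$ and $ZZ^\top$ are averages over $r\ge0$ of
$$
\operatorname{sgn}(Y)_j\,\mathbf 1\{|Y|>r\}\quad\text{and}\quad \operatorname{sgn}(Y)_j\operatorname{sgn}(Y)_k\,\mathbf 1\{|Y|>r\},
$$
where $Y=B(X-\mu)$. The HR case is $r=0$. The subgraphs of these functions are described by boundedly many polynomial inequalities of bounded degree in the $O(d^2)$ parameters $(\mu,B,r)$. Their VC dimension is therefore $O(d^2)$ [10].

For polynomially large $n$, with probability at least $0.99$, the sample and population residuals thus differ by at most $\varepsilon/4$ for all $(\mu,B)$. An $\varepsilon/4$-solution for the sample is then an $\varepsilon$-solution for $P_M$, and Theorem 3 applies. Rounding the observations to a fine grid containing the atoms keeps the noise symmetric and does not affect the argument. ∎

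## B Proof of Theorem 3

Since $\psi(ty)\to\operatorname{sgn}(y)$ as $t\to\infty$, an $(h^{18}/2)$-solution of the HR equations gives an $h^{18}$-solution $(\mu,tB)$ of (1) with the same $\pi$. We therefore fix an $h^{18}$-solution of (1). Note that $h^{18}=\theta^3$ and $\xi/\tau=\theta^4$.

In Appendices B and C, $x\lesssim y$ means $x\le L^Cy$, and $O(y)$ denotes a term of norm at most $L^Cy$. The constant $C$ is absolute and *does not depend on $c$*. Thus $d$, $1/\kappa$ and $1/p$ are $\lesssim1$. We choose $c$ last, so that each of the finitely many terms $O(h^{1/4})$ below is as small as needed. The four lemmas are proved in Appendix C.

### B.1 Main steps

We start with an identity for two opposite points.

**Lemma 1.** *For $y,\nu\in\mathbb R^d$ let $z_\pm=\psi(\pm y-\nu)$, $\rho_\pm=\rho(|\pm y-\nu|)$ and $\bar\rho=(\rho_++\rho_-)/2$. Define*
$$
u=\frac{z_++z_-}2,\qquad f=\frac{z_+-z_-}2,\qquad \chi=\frac{\rho_+-\rho_-}{2\bar\rho},\qquad \Lambda=\frac y{\bar\rho}.
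$$
*Then $\bar\rho\ge\max(1,|y|,|\nu|)$, and*
$$
f=\Lambda-\chi u,\qquad \chi\langle f,u\rangle\ge0,\qquad |\nu|\,|u|^2\le-\langle u,\nu\rangle .
$$

We always apply it with $\nu=B\mu$. Write $Be_k=a_k\hat b_k$ with $a_k>0$ and $|\hat b_k|=1$. Let $F$ be the matrix with columns $\hat b_k$, and put
$$
a=\max_ka_k,\qquad G=F^\top F,\qquad g=\|G-I\|,\qquad T_{kl}=\tau a_k/a_l,\qquad T=\max_{k\ne l}T_{kl}.
$$
For the inner atoms, let $U$ be the value of $u$ at $y=B(\xi e_0+W)$, and put
$$
\bar U=\mathbb EU,\qquad v=(\mathbb E|U|^2)^{1/2},\qquad \tilde U=F^{-1}U,\qquad \bar u=F^{-1}\bar U .
$$
Unless an argument is shown, $\chi$ and $\Lambda=\lambda\hat b_0$ denote the values at $y=\xi Be_0$. In particular $0<\lambda\le1$.

The next lemma localizes an arbitrary solution.

**Lemma 2.** *We have $\max(1,|\nu|)\lesssim\xi a$, $\ T\lesssim h^{1/4}$, $\ g\lesssim h^{1/4}$ and $v\lesssim h^{1/2}$. When $X_0$ is an outer atom, $|BX_0|\ge\tau a/2$ and $Z=\operatorname{sgn}(BX_0)+O(\theta^4)$.*

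We can now expand the equations in the basis $(\hat b_k)$. Define
$$
\Delta_k=\frac1N\sum_{l\ne k}\Big(\frac{m_lT_{kl}^2}{1+T_{kl}^2}-\frac{m_kT_{lk}^2}{1+T_{lk}^2}\Big),\qquad\text{so that }\sum_{k=0}^N\Delta_k=0. \tag{7}
$$

**Lemma 3.** *We have $\bar u_0=O(hgT+\theta^3)$ and, for $k\ge1$,*
$$
p\bar u_k=-\theta_k-h\sum_{l\ne k}K_{kl}T_{kl}+O(\theta T^2+hT^3+hgT+\theta^3). \tag{8}
$$
*Moreover,*
$$
\kappa G^{-1}=\operatorname{diag}(m_k+\Delta_k)+p\Big[\lambda^2e_0e_0^\top-\lambda\chi(e_0\bar u^\top+\bar ue_0^\top)+(1+\chi^2)\mathbb E\tilde U\tilde U^\top\Big]+O(gT+\theta^3), \tag{9}
$$
$$
\lambda\chi\langle\hat b_0,\bar U\rangle\ge\chi^2v^2-O(\theta^4). \tag{10}
$$

We have $G^{-1}=I-(G-I)+O(g^2)$, and $G-I$ has zero diagonal. So the diagonal of (9) gives, for $k\ge1$,
$$
\Delta_k=\theta^2/p-p(1+\chi^2)\,\mathbb E\tilde U_k^2+O(g^2+gT+\theta^3). \tag{11}
$$
These equations sharpen the bounds of Lemma 2.

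**Lemma 4.** *We have $T,v,|\chi|\lesssim\theta$ and $g\lesssim\theta^2$. Almost surely, $U=\bar U+O(\theta^4)$ and $\rho(|B(X-\mu)|)\gtrsim\xi\tau\|B\|$.*

### B.2 Extracting the equilibrium

For $k\ge1$ put $\sigma_k=a_0/(ha_k)$ and $q_k=((M\sigma)_k-1)/\sigma_k$. For distinct $k,l\ge1$,
$$
T_{kl}=\tau\sigma_l/\sigma_k,\qquad T_{k0}=\tau/(h\sigma_k),\qquad T_{0k}=\tau h\sigma_k .
$$
Hence $\tau q_k=\tau M_{kk}-\sum_{l\ne k}K_{kl}T_{kl}$, which is $O(\theta)$. By Lemma 4, (8) becomes $p\bar u_k=-\theta+h\tau q_k+O(\theta^3)$, and (11) becomes
$$
p\Delta_k=\theta^2-(\theta-h\tau q_k)^2+O(\theta^3)=h^{17}(2+O(h))\,q_k+O(h^{18}).
$$
Separating the two parts of (7), we obtain
$$
(2+O(h))\,q_k=J_k^+-J_k^-+O(h), \tag{12}
$$
where, with sums over $l\ge1$,
$$
\frac h{\sigma_k^2}\lesssim J_k^+\lesssim\frac h{\sigma_k^2}+h^3\sum_l\frac{\sigma_l^2}{\sigma_k^2},\qquad 0\le J_k^-\lesssim h^5\sigma_k^2+h^3\sum_l\frac{\sigma_k^2}{\sigma_l^2}.
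$$

Let $\sigma_k$ be the largest coordinate. If $\sigma_k\ge2$, then $q_k\ge1/2$ and $J_k^+\lesssim h$, which contradicts (12). So all coordinates are below $2$.

Next let $\sigma_k$ be the smallest coordinate. Then $J_k^-\lesssim h^3$ and $q_k\le4N/\sigma_k$, so (12) gives $h/\sigma_k^2\lesssim1/\sigma_k$. So all coordinates are $\gtrsim h$.

For every $k\ge1$ it follows that $J_k^-\lesssim h$ and $J_k^+\lesssim h/\sigma_k^2$. By (12),
$$
(M\sigma)_k\ge1-O(h),\qquad \sigma_k\big((M\sigma)_k-1\big)\le O(h).
$$
Let $s=\sum_k\sigma_k$, so that $\pi=\sigma/s$. The first inequality gives $s\ge1/3$ and $(M\pi)_k\ge1/s-O(h)$. Summing the second gives $\pi^\top M\pi\le1/s+O(h)$. Thus $\pi$ is an $O(h)$-equilibrium, and hence a $\sqrt h$-equilibrium when $c$ is large. ∎

## C Technical results

### C.1 Proof of Lemma 1

The bound on $\bar\rho$ follows from $\rho(r)\ge\max(1,r)$ and the triangle inequality. We have $\bar\rho(1\pm\chi)(u\pm f)=\pm y-\nu$. Subtracting and adding these two identities gives
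$$
\bar\rho(f+\chi u)=y,\qquad \bar\rho(u+\chi f)=-\nu .
$$
The first is the formula for $f$. Next, $4\langle f,u\rangle=|z_+|^2-|z_-|^2$. Both $\rho$ and $|\psi|$ are nondecreasing in the radius, so $\chi\langle f,u\rangle\ge0$. The second identity then gives $-\langle u,\nu\rangle\ge\bar\rho|u|^2\ge|\nu||u|^2$. ∎

### C.2 Proof of Lemma 2

Replace the masses (3) by $\kappa/(4N)$ for $l\ge1$ and by $\kappa/(8N)$ for $l=0$. Write $\mathbb E^0$ for the resulting expectation. The new law is symmetric about the origin and within total variation $O(h)$ of $P_M$. Hence
$$
\mathbb E^0Z=O(h),\qquad \mathbb E^0ZZ^\top=\kappa I+O(h).
$$

**The center.** Apply Lemma 1 with $y=BX$. By symmetry, $\mathbb E^0u(BX)=\mathbb E^0Z$. The last inequality of the lemma gives $\mathbb E^0|u(BX)|^2\le|\mathbb E^0Z|\lesssim h$; if $\nu=0$ this holds because $u=0$. In particular $v^2\lesssim h$.

Since $Z=\Lambda(BX)+(1-\chi(BX))u(BX)$, we also get $\mathbb E^0|Z-\Lambda(BX)|\lesssim\sqrt h$. The outer atoms have total mass $(d-\frac12)\kappa$, while $\mathbb E^0|Z|^2=d\kappa+O(h)$. Therefore
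$$
\mathbb E^0\big[|\Lambda(BX)|^2;\ X_0\text{ inner}\big]\ge\kappa/2-O(\sqrt h). \tag{13}
$$
On this event $|\Lambda(BX)|\lesssim\xi a/\max(1,|\nu|)$. This proves $\max(1,|\nu|)\lesssim\xi a$. In particular $|BW-\nu|\lesssim\xi a$ and $1\lesssim\xi a$, so (2) gives
$$
Z=\operatorname{sgn}(BX_0)+O(\theta^4)\qquad\text{whenever }|BX_0|\ge\tau a/2. \tag{14}
$$

**The columns.** Call an index $k$ *full* if cluster $k$, together with the inner atoms when $k=0$, contributes at least $\kappa-O(\sqrt h)$ to $\mathbb E^0\langle\hat b_k,Z\rangle^2$. The other atoms then contribute $O(\sqrt h)$, and each has mass $\gtrsim1$. By (14), every outer atom $x$ outside cluster $k$ with $|Bx|\ge\tau a/2$ then satisfies
$$
|\langle\hat b_k,Bx\rangle|\lesssim h^{1/4}|Bx|. \tag{15}
$$

Choose $k$ with $a_k=a$. On cluster $k$ we have $Z=\pm\hat b_k+O(\tau)$, so $k$ is full if $k\ge1$. If $k=0$, the cluster contributes $\kappa/2-O(\tau)$. In that case $\operatorname{sgn}(BX)=\pm\hat b_0+O(\xi)$ at the inner atoms, so by (13) they contribute at least $\kappa/2-O(\sqrt h)$. Thus $k$ is full in both cases.

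For $l\ne k$, one of the atoms $x=e_l\pm\tau e_k$ has $|\langle\hat b_k,Bx\rangle|\ge\tau a$. By (15), $\tau a\lesssim h^{1/4}(a_l+\tau a)$. Hence $T\lesssim h^{1/4}$, and $a_l\ge\tau a$ for all $l$.

Every atom $x$ of every cluster $l$ now has $|Bx|\ge a_l/2\ge\tau a/2$, so (14) applies to it. The vector $Bx$ makes an angle $O(h^{1/4})$ with $\pm\hat b_l$. So all indices $k\ge1$ are full, and (15) gives $|\langle\hat b_k,\hat b_l\rangle|\lesssim h^{1/4}$ for $k\ge1$ and $l\ne k$. This proves $g\lesssim h^{1/4}$. ∎

### C.3 Proof of Lemma 3

Put $\tilde Z=F^{-1}Z$. Since $\|F^{-1}\|\le2$, we have $\mathbb E\tilde Z=O(\theta^3)$ and $\mathbb E\tilde Z\tilde Z^\top=\kappa G^{-1}+O(\theta^3)$.

**Outer atoms.** By Lemma 2 we may replace $Z$ by $\operatorname{sgn}(Bx)$ at cost $O(\theta^4)$. For $x=se_l+t\tau e_k$,
$$
F^{-1}\operatorname{sgn}(Bx)=\frac{se_l+tT_{kl}e_k}{\sqrt{1+2stT_{kl}G_{kl}+T_{kl}^2}}=\frac{se_l+tT_{kl}e_k}{\sqrt{1+T_{kl}^2}}\,\big(1+O(gT)\big).
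$$
The left-hand side is odd in $x$. So in the first moment the terms $m_l/(4N)$ of (3) cancel exactly, and the remaining masses are $O(h)$. Summing over the signs, the contribution to coordinate $k$ is
$$
\frac{\theta_k}N\sum_{j\ne k}\frac1{\sqrt{1+T_{jk}^2}}+h\sum_{l\ne k}\frac{K_{kl}T_{kl}}{\sqrt{1+T_{kl}^2}}+O(hgT).
$$
Both sums have zero coefficients when $k=0$. In the second moment only the terms $m_l/(4N)$ survive. They contribute $\operatorname{diag}(m_k+\Delta_k)+O(gT)$.

**Inner atoms.** Given that $X_0$ is inner, $X$ has the law of $\pm(\xi e_0+W)$ with a uniform sign. These atoms contribute $p\bar U$ to $\mathbb EZ$ and $p\,\mathbb E[ff^\top+UU^\top]$ to $\mathbb EZZ^\top$, with $f$ evaluated at $y=B(\xi e_0+W)$.

At $W=0$ we have $\bar\rho\ge\xi a_0\ge\xi\tau a$. The noise changes $y$ and $\rho_\pm$ by $O(\xi^2a)$. Hence $\chi(y)=\chi+O(\theta^4)$ and $\Lambda(y)=\lambda\hat b_0+O(\theta^4)$. By Lemma 1,
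$$
f=\lambda\hat b_0-\chi U+O(\theta^4).
$$
Adding the inner and outer contributions gives the bound on $\bar u_0$, (8) and (9). Taking expectations in $\chi(y)\langle f,U\rangle\ge0$ gives (10). ∎

### C.4 Proof of Lemma 4

**Step 1: bounds in terms of $v$.** The off-diagonal entries of (9) give $g\lesssim g^2+gT+|\chi|v+v^2+\theta^3$. By Lemma 2 the first two terms can be absorbed, so
$$
g\lesssim|\chi|v+v^2+\theta^3. \tag{16}
$$
By (11), $|\Delta_k|\lesssim(\theta+v)^2+(\theta+v)T$ for $k\ge1$. The same holds for $k=0$, because the $\Delta_k$ sum to zero.

Take $k$ with $a_k=a$. Then $T=\max_{l\ne k}T_{kl}$ and $T_{lk}\le\tau$ for all $l$, so (7) gives $T^2\lesssim|\Delta_k|+\tau^2$. Hence $T\lesssim\theta+v$.

Now (8) gives $p\bar u_1=-\theta+O(\sqrt h\,\theta+hv)$, while $|\bar u_1|\le2v$. Therefore
$$
\theta\lesssim v,\qquad T\lesssim v,\qquad g\lesssim|\chi|v+v^2,\qquad \Delta_0=O(v^2). \tag{17}
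$$

**Step 2: the two inner atoms have nearly equal weights.** Let $\beta=\langle\hat b_0,\bar U\rangle$. Then $(G\bar u)_0=\beta$ and $\bar u^\top G\bar u=|\bar U|^2$. Multiply row $0$ of (9) by $G\bar u$. The left-hand side becomes $\kappa\bar u_0$. Using the bound on $\bar u_0$ and (17), we get
$$
(\kappa/2+p\lambda^2)\,\beta=p\lambda\chi|\bar U|^2+O(h|\chi|v^2+v^3).
$$
Multiply by $\lambda\chi$, and use (10) and $|\bar U|\le v$. The terms $p\lambda^2\chi^2v^2$ cancel, which leaves
$$
\tfrac\kappa2\chi^2v^2\lesssim h\chi^2v^2+|\chi|v^3+\theta^4 .
$$
Since $\theta\lesssim v$, this gives $\chi^2\lesssim|\chi|v+v^2$. Hence $|\chi|\lesssim v$.

**Step 3: conclusion.** By Lemma 2, $|\chi|\le1/2$. So at $W=0$ both $\rho_+$ and $\rho_-$ are at least $\xi\tau a/2$, and (2) gives $U=\bar U+O(\theta^4)$. By Lemma 3 and (17),
$$
v\le|\bar U|+O(\theta^4)\lesssim\theta+hv .
$$
Thus $v\lesssim\theta$, and the bounds on $T$, $\chi$ and $g$ follow.

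Finally, $\rho(|B(X-\mu)|)$ is at least $\xi\tau a/2-O(\xi^2a)$ at the inner atoms, and at least $\tau a/2-O(\xi a)$ at the outer atoms. Since $\|B\|\le\sqrt d\,a$, the last claim follows. ∎

**The diagonal variant.** If $B$ is diagonal, then $\hat b_k=\pm e_k$ and $g=0$. The proof of Lemma 2 uses only the diagonal of the second moment. The off-diagonal entries of (9) were used only for (16), which is now trivial, and in Step 2. There $\beta=\bar u_0=O(\theta^3)$, so (10) gives $|\chi|\lesssim v$ directly. The rest of the proof is unchanged.

## D Proof of Proposition 1

Consider a center $(0,t)$ and $B=\operatorname{diag}(1,\delta/\sigma)$, with $|t|\le3$ and $\sqrt\delta\le\sigma\le3$. The sample is symmetric about the vertical axis. So the horizontal location equation and the off-diagonal scatter equation hold automatically.

Let $\phi(z)=z/\sqrt{1+z^2}$. As $R\to\infty$, the two remaining equations converge uniformly on this range to
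$$
\delta\,\phi(\delta t/\sigma)^2+\tfrac18\phi(8\delta^2/\sigma)^2=\delta^3\quad\text{(scatter)},\qquad
\delta\,\phi(\delta t/\sigma)+\tfrac18\phi(8\delta^2/\sigma)=\tfrac54\delta^2\quad\text{(location)}.
$$
Choose $R$ so that the errors are at most $\delta^5$. The arguments of $\phi$ are $O(\sqrt\delta)$, where $O(\cdot)$ now hides absolute constants. The equations therefore read
$$
\sigma^2=(1+O(\delta))(t^2+8\delta),\qquad t=\tfrac54\sigma-1+O(\delta).
$$

For $|t|\le2$, the intermediate value theorem gives a root $\sigma=|t|+O(\sqrt\delta)$ of the first equation in the stated range. Every line through the center has mass below $1/2$. Tyler's estimator is then unique up to scale [9, Theorem 2.1], so it is given by this root.

For this $\sigma$, the second equation has a root $t'\in[-3,3]$. The point $(0,t')$ is the spatial median, which is unique because the sample is not collinear. One round of alternation thus maps $t$ to
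$$
t'=\tfrac54|t|-1+O(\sqrt\delta),
$$
and this map is continuous by uniqueness and compactness.

Let $I_1=[-1/3,1/3]$ and $I_2=[-1.05,-0.55]$. The unperturbed map sends $I_1$ onto $[-1,-7/12]$ and $I_2$ onto $[-5/16,5/16]$. For small $\delta$, alternation therefore sends $I_1$ into $I_2$ and $I_2$ into $I_1$. The coordinatewise median is $(0,0)$, so the iterates switch between these disjoint intervals forever. Finally, $t'-t$ changes sign between the two intervals. This gives a fixed point, which is an exact solution of the HR equations. ∎
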